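# How Tight Can a k-Local MAP LP Relaxation Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mladenov, Globerson and Kersting showed that every k-local linear program (LP) can be compressed by the k-dimensional Weisfeiler-Lehman (WL) algorithm. They applied this to the Sherali-Adams relaxations of MAP inference. We ask how much more their framework can deliver on graphs with a fixed finite set of colors.

Consider any class whose n-vertex members have at least $(\log n)^{\Omega(1)}$ classes under 2-WL, such as the connected graphs of bounded degree. We prove that a function on this class is the optimal value of a rational LP of constant locality if and only if it is computable in polynomial time from a WL quotient of constant dimension. We also prove that the threshold is sharp. If it is lowered to any $(\log n)^{o(1)}$, the equivalence fails, already for the MAP value of a clique next to a path. Finally, we construct a single local relaxation of Max-Cut with ratio 0.878 on all unweighted graphs, whereas every fixed Sherali-Adams level has ratio 1/2. The locality of our LPs is a large constant. The main tool is a way to run an unbounded iterative computation inside one LP that has no order on its vertices and no variables indexed by time.

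## 1 Introduction

Lifted inference replaces a graphical model by a smaller one in which indistinguishable parts are merged. For LP relaxations of MAP inference, Mladenov, Globerson and Kersting [1] gave a general condition under which this is sound. It is the k-locality of Atserias and Maneva [2]: variables and constraints are indexed by k-tuples of vertices, and each coefficient depends only on the subgraph induced by at most k vertices. Any such LP is equivalent to one with a single variable per k-WL color class.

The relaxations lifted in [1] are the levels of the Sherali-Adams (SA) hierarchy, and these can be weak. For Max-Cut, no fixed level has a worst-case ratio better than 1/2 [3], while semidefinite programming (SDP) achieves 0.878 [4]. The lifting theorem, however, covers all local LPs. This raises the question of how tight a local LP can be.

The lifting theorem gives one limit. The value of a local LP can be found in time polynomial in the size of the *compressed* model, which may be exponentially smaller than the model itself. We call this lifted polynomial time. Our first result is that there is no other limit, provided the model has at least $(\log n)^{\Omega(1)}$ color classes (Section 3.1). Our second result is a lower bound showing that this proviso cannot be weakened (Section 3.2). Our third is a local relaxation of Max-Cut that comes within a factor $1+\varepsilon$ of the SDP bound on every unweighted graph, however symmetric (Section 3.3). Its constraints depend on the graph, as locality permits. This is necessary, since polynomial-size relaxations whose feasible region depends only on n cannot beat 1/2 [5].

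It has long been known that LPs can simulate computation [6]. The closest work that respects symmetry is by Atserias, Dawar and Ochremiak [7]. They show that polynomial-size symmetric LPs have the power of non-uniform fixed-point logic with counting, a logic that can solve LPs [8] and approximate SDPs [9]. Their construction indexes variables by numbers up to $n^{O(1)}$ as well as by vertices, so it is not local. Our lower bound shows that this cannot be repaired: their LPs can detect the parity of a clique, and local LPs cannot. Grädel et al. [10] capture fixed-point logic by definable Horn formulas, and its counting extension by definable polynomial systems. The latter result again uses a separate sort of numbers.

The plan of computing on an ordered quotient is due to Abiteboul and Vianu [11] and, for counting, to Otto [12]. What we add is a way to carry out the entire plan, including the WL refinement itself, within one local LP. For this we combine stage comparison from the theory of inductive definitions [13] with the idea that certain complementarity problems are solved by a single LP [14].

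## 2 Background

Graphs are simple, have $n\ge2$ vertices, and take their vertex and edge colors from a fixed finite set. Logarithms are to base 2.

### 2.1 MAP Inference and Relaxations

The MAP problem of an Ising model on $G=(V,E)$ is to maximize $\sum_{uv\in E}\theta_{uv}x_ux_v+\sum_u\theta_ux_u$ over $x\in\{0,1\}^V$. The basic relaxation maximizes $\theta\cdot\mu$ subject to

$$0\le\mu_u\le1,\qquad 0\le\mu_{uv}\le\mu_u,\mu_v,\qquad \mu_u+\mu_v-\mu_{uv}\le1.\tag{1}$$

In general, a *relaxation* is an LP whose variables include $\mu$, and in which the vector $\mu$ of every assignment extends to a feasible point with the same objective value. Max-Cut is the MAP problem with objective $\sum_{uv\in E}(x_u+x_v-2x_ux_v)$. We write $\mathrm{mc}(G)$ for its value.

### 2.2 The Weisfeiler-Lehman Quotient

The *type* of a tuple of vertices records the equalities, edges and colors among its entries. For $k\ge2$, k-WL first colors $V^k$ by types. It then repeatedly refines the color of $\mathbf u$ by the multiset, over $g\in V$, of the color vectors of $(\mathbf u[1\leftarrow g],\dots,\mathbf u[k\leftarrow g])$.

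Let $W_1,\dots,W_P$ be the stable classes, where $P=P_k(G)\ge2$. They have a canonical order: fix an order of the types, and whenever a class splits, order its parts lexicographically by their vectors of counts.

Two tuples lie in the same class exactly when they satisfy the same formulas of counting logic with $k+1$ variables [15]. We use three standard consequences.

- **(W1)** For each $s:[k]\to[k]$, the substitution $\mathbf u\mapsto\mathbf u\circ s$ maps every class onto a class, with fibers of equal size.
- **(W2)** $P_k(G)\ge P_2(G)$.
- **(W3)** Pairs at different distances lie in different 2-WL classes.

**Definition 1.** The *quotient* $D_k(G)$ lists the classes in canonical order. For each class it gives the type, the size in binary, and the index of its image under each substitution. A rational-valued function on a class of graphs is in *lifted polynomial time* if, for some fixed k, it can be computed from $D_k(G)$ in polynomial time.

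The quotient has $O(P\log n)$ bits, so this is a stronger requirement than running in time polynomial in n.

### 2.3 Local Linear Programs

**Definition 2** ([1, 2]). Let $K\ge2$. A *K-local LP* has one variable for each $\mathbf v\in V^K$ and maximizes $c\cdot x$. Its constraints form a fixed finite number of blocks $Ax\le b$, each with one row for each $\mathbf u\in V^K$. In each block, $A_{\mathbf{uv}}$ depends only on the type of $\mathbf{uv}$, and is zero if $\mathbf{uv}$ has more than K distinct entries. The numbers $b_{\mathbf u}$ and $c_{\mathbf v}$ depend only on the types of $\mathbf u$ and $\mathbf v$. The LP is *local* if it is K-local for some K, and *rational* if all these numbers are rational.

A local LP is thus one finite rule that applies to all graphs. A looser format is easier to work with. A *template* has finitely many families of variables and of constraints, each indexed by the vertex tuples of some fixed length, possibly zero. Every coefficient and right-hand side is an element of $\mathbb Q[n,1/n]$ determined by the families involved and the type of the concatenated indices.

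**Lemma 1.** *Every template can be rewritten as a rational local LP by copying variables and adding auxiliary ones. Feasible points of the two programs correspond, with equal objective values.*

**Proof** See Appendix (A). □

A template *pins* a function f if it is feasible and a designated variable equals $f(G)$ at every feasible point.

## 3 The Power and Limits of Local LPs

We first give a converse to the lifting theorem, then show where it stops, and finally apply the construction to Max-Cut.

### 3.1 A Converse to Lifting by k-WL

**Theorem 1.** *Let $\gamma>0$, and let $\mathcal G$ be a class of graphs with*

$$P_2(G)\ge(\log n)^\gamma\quad\text{for all }G\in\mathcal G.\tag{2}$$

*For $f:\mathcal G\to\mathbb Q$ the following are equivalent.*

**(A)** *Some rational local LP has optimal value $f(G)$ for every $G\in\mathcal G$.*

**(B)** *f is in lifted polynomial time.*

*Under (B), some template pins f on $\mathcal G$. The implication from (A) to (B) holds without (2).*

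**Proof** See Appendix (C). □

Connected graphs of maximum degree at most $\Delta\ge2$ satisfy (2) for some $\gamma=\gamma(\Delta)$, because (W3) gives $P_2\ge\max(2,\log n/\log\Delta)$. So do graphs in which 2-WL gives each vertex its own color. On the latter the quotient spells out the graph, so every isomorphism-invariant polynomial-time function is the value of a local LP.

**Corollary 1.** *Let $\mathcal G$ be a class of Ising models satisfying (2), whose parameters come from a fixed finite set of rationals and are given as colors. Let U be an upper bound on the MAP value that is in lifted polynomial time. Then some rational local relaxation has value at most U on $\mathcal G$.*

**Proof** Join (1) with a template that pins U, add the constraint $\theta\cdot\mu\le U$, and apply Lemma 1. □

Theorem 1 rests on a statement that holds for all graphs. Put $w_0=1$ and $w_i=|W_i|$. The *rounded quotient* $D_k^c(G)$ is $D_k(G)$ with the class sizes replaced by the following data. For all $0\le i,j\le P$ it records whether $w_i<w_j$ and, if so, the first $P^c$ binary digits of $w_i/w_j$.

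**Proposition 1.** *Let $k\ge2$ and $c\ge1$ be integers, and let h be a polynomial-time function with rational values. Then some template pins $h(D_k^c(G))$ on all graphs. The same holds for $|E|\cdot h(D_k^c(G))$.*

**Proof** See Appendix (B). □

The difficulty is that a local LP cannot keep one copy of its variables for each round of a computation. We store time in the magnitude of the variables instead. A fact derived in round j receives a value proportional to $\delta^j$, for a small $\delta$. That value also serves as a clock, since comparing any other variable with it reveals whether the other fact was known by round j. The small factor $\delta$ makes the equations so strongly contracting that their solution is the unique optimum of an LP, although the computation is neither monotone nor convex.

### 3.2 The Threshold Is Sharp

For $m\ge4$ and $\ell\ge2$, let $G_{m,\ell}$ be the disjoint union of a clique on m vertices and a path on $\ell$ vertices. Then

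$$\mathrm{mc}(G_{m,\ell})=\lfloor m^2/4\rfloor+\ell-1 .$$

This is in lifted polynomial time, because n and the maximum degree $m-1$ can be read from $D_2$.

**Theorem 2.** *For every K-local LP, even with real coefficients, there is an integer C with the following property. For every $\ell\ge2$, any $2^{C\ell^K}$ consecutive values of m include one for which the LP does not have value $\mathrm{mc}(G_{m,\ell})$.*

*Consequently, for every $\lambda(n)=(\log n)^{o(1)}$, Theorem 1 becomes false if (2) is replaced by $P_2(G)\ge\lambda(n)$.*

**Proof** See Appendix (D). □

A model can therefore be too symmetric for any local LP to be exact, even when its quotient determines the MAP value by a simple formula.

The two theorems also show that the locality needed for exactness is not bounded in terms of the WL dimension. On the graphs $G_{m,\ell}$ with $m\le2^{\ell^c}$, some local LP is exact by Theorem 1. By Theorem 2 its locality is at least c, although $D_2$ determines these graphs for every c.

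### 3.3 A Local Relaxation of Max-Cut

Let

$$\mathrm{sdp}(G)=\max\Big\{\sum_{uv\in E}\tfrac12(1-X_{uv}) : X\succeq0,\ X_{uu}=1\Big\}.$$

Goemans and Williamson [4] proved $\alpha_{GW}\,\mathrm{sdp}(G)\le\mathrm{mc}(G)\le\mathrm{sdp}(G)$, where $\alpha_{GW}=0.8785\ldots$

**Theorem 3.** *For every $\varepsilon>0$ there is a rational local relaxation of Max-Cut whose value on every unweighted graph lies between $\mathrm{mc}(G)$ and $(1+\varepsilon)\,\mathrm{sdp}(G)$. In particular, one local relaxation has ratio at least 0.878 on all unweighted graphs.*

**Proof** See Appendix (E). □

The solver of [1] lifts this relaxation without modification. Condition (2) is not needed, because the SDP value is stable under rounding of the quotient. The guarantee concerns the bound that the LP certifies. We do not claim that its optimal $\mu$ can be rounded to a good cut.

Rational local LPs are solvable in polynomial time. Under the Unique Games Conjecture and $\mathsf P\ne\mathsf{NP}$, none therefore has a ratio above $\alpha_{GW}$ [16]. Recent preprints announce proofs of that conjecture and of the Max-Cut hardness itself [17]. Our theorems do not use these results.

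## 4 Illustration

We show the clock mechanism on a small process. Some people in a social network smoke initially. Anyone else starts once a strict majority of their friends smoke. Let $\tau$ range over 1 and all the values $y(v)$, put $r_\tau(w)=\min(\tau,\max(0,2y(w)-\tau))$, and consider

$$y(u)=\delta\cdot\max_\tau\ \max\Big(\tau\cdot[u\text{ smokes initially}],\ \min\Big(\tau,\sum_{w:\,uw\in E}(2r_\tau(w)-\tau)\Big)\Big).$$

Take the edges $ac,bc,cd,ae,ef$, initial smokers a and b, and $0<\delta\le1/2$. A solution is

$$y(a)=y(b)=\delta,\qquad y(c)=\delta^2,\qquad y(d)=\delta^3,\qquad y(e)=y(f)=0 .$$

The clock $\tau=\delta$ sees only a and b, and it activates c. The clock $\tau=\delta^2$, supplied by c, also sees c, and it activates d. The same equation handles networks on which the process takes any number of rounds. Appendix (B) turns such equations into local LPs.

## 5 Conclusions

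Once a model has $(\log n)^{\Omega(1)}$ color classes, rational local LPs give exactly the bounds that can be computed efficiently from its quotient. Below that threshold they can be strictly weaker. Even so, they approach the Goemans-Williamson ratio on all unweighted graphs, so the SA hierarchy is far from the best that the method of [1] can lift.

Our LPs have large locality and are not meant for practical use. It remains open what the least locality is at which Max-Cut has a relaxation with ratio above 1/2. An exact description of local LPs below the threshold is also open.

## 6 Appendix

### (A) Proof of Lemma 1

Add a variable z and the constraint that $n(n-1)z$ equals the objective. Add a variable fixed to 1 to carry the right-hand sides, and multiply the constraints by a power of n to clear denominators.

For any family x, we obtain a family equal to $nx$ by introducing copies $x'(\mathbf a,w)=x(\mathbf a)$ and summing over $w\in V$. Repeating this removes all powers of n from the coefficients.

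Suppose there are now at most $2^s$ variable families, and all indices have length at most r. Put $K=2r+s+4$. For $p\ne q$, the *(p,q)-copy* of $x(\mathbf a)$ is the variable with index

$$(p,q,\mathbf t,\mathbf a,p,\dots,p)\in V^K,$$

where $\mathbf t\in\{p,q\}^s$ spells out the number of the family x.

Use one block for each family of inequalities. Its row $(p,q,\mathbf a,p,\dots,p)$, for $p\neq q$, is the inequality with index $\mathbf a$, written in (p,q)-copies. Further blocks, with rows $(p,q,p',q',\mathbf a,p,\dots,p)$, equate the (p,q)-copies with the (p′,q′)-copies. All other rows read $0\le0$. The objective is the sum of the $n(n-1)$ copies of z.

Every coefficient depends only on types, and every nonzero one involves at most $2r+4\le K$ vertices. □

### (B) Proof of Proposition 1

A *term* is built from the constant 1 and real variables $y(\mathbf a)$, indexed by tuples of vertex variables, using these operations:

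- addition and binary maximum;
- sum and maximum over a vertex variable;
- multiplication by an element of $\mathbb Q[n,1/n]$ that depends on the type of a tuple of vertex variables.

Minima are obtained by changing signs. Every operation is positively homogeneous. A *system* consists of finitely many families $y_i$, each with one equation

$$y_i(\mathbf a)=\delta\cdot t_i(\mathbf a),$$

where $t_i$ is a term in these families and $\delta$ is a parameter.

**Lemma 2.** *Suppose a system has two variables* out *and* unit *with empty index. Suppose that for every G and every $\delta\in(0,1/2]$ it has a solution with $\mathrm{unit}>0$ and $\mathrm{out}=f(G)\cdot\mathrm{unit}$. Then some template pins f.*

**Proof** Let $e(s)$ be the height of a subterm s, with leaves at height 0, and let H be the largest height. Let $0<\eta\le1/2$ be chosen below, and put $\delta=\eta^{H+1}$.

For each subterm s that is not a leaf, introduce a family $w_s$ standing for $\eta^{e(s)}s$. For a leaf, $w_s$ denotes the leaf itself. By homogeneity, $w_s$ results from applying the top operation of s to the quantities $\eta^{e(s)-e(s')}w_{s'}$, where $s'$ runs over the children of s. Also $y_i=\eta^{H+1-e(t_i)}w_{t_i}$.

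Collect all unknowns, including the $y_i$, in a vector $w\in\mathbb R^N$. Each equation now says that one coordinate is the maximum of one or more affine forms in w. Each form carries a positive power of $\eta$. Hence there is an integer $c_0$, independent of $\eta$, such that $N\le n^{c_0}$ and the linear part of every form has $\ell_1$-norm at most $\kappa=\eta n^{c_0}$. Choose $\eta=n^{-2c_0-1}$, so that $\kappa N<1$.

Let $w^*$ be the solution given by the hypothesis. Write $Bw\ge b$ for the inequalities saying that each coordinate is at least each of its forms. They form a template. We use the following fact about $d\in\mathbb R^N$:

$$d\ne0\ \text{ and }\ d_i\ge-\kappa\|d\|_\infty\text{ for all }i\quad\Longrightarrow\quad\mathbf 1\cdot d>0.\tag{3}$$

Indeed, since $\kappa<1$, some coordinate equals $+\|d\|_\infty$. The others sum to at least $-(N-1)\kappa\|d\|_\infty$.

Suppose $Bw\ge b$ and put $d=w-w^*$. For each i, choose a form attaining the maximum at $w^*$. It gives $d_i\ge-\kappa\|d\|_\infty$. By (3), $w^*$ is the unique minimizer of $\mathbf 1\cdot w$ subject to $Bw\ge b$. In the same way, $Bw\ge0$ and $w\ne0$ imply $\mathbf 1\cdot w>0$.

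To divide out by unit, we homogenize the primal and dual programs together, in the manner of [18]:

$$Bw\ge\lambda b,\quad B^Tu=\lambda\mathbf 1,\quad u\ge0,\quad\lambda\ge0,\quad\mathbf 1\cdot w\le b\cdot u,\quad\mathrm{unit}=1.\tag{4}$$

This is a template in the variables $(w,u,\lambda)$. By strong duality it is feasible, with $\lambda=1/\mathrm{unit}^*$ and $w=\lambda w^*$.

Consider any feasible point. If $\lambda=0$, then

$$\mathbf 1\cdot w\le b\cdot u\le(Bw^*)\cdot u=0 .$$

Together with $Bw\ge0$ this forces $w=0$, contradicting $\mathrm{unit}=1$. So $\lambda>0$. Then $w/\lambda$ is optimal by weak duality, hence $w=\lambda w^*$ and $\mathrm{out}=f(G)$. □

It remains to build a suitable system. We do so in steps, each adding new families and leaving the old equations and their solution unchanged. Lemma 2 only requires us to exhibit a solution.

Call a list of relations $R_1,\dots,R_m$, defined on every graph, *available* if some system has the following property. For every G and every $\delta\in(0,1/2]$, it has a solution in which a designated variable $\rho$ is positive and

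$$y_i(\mathbf a)\ge\rho\ \text{ for }\mathbf a\in R_i,\qquad y_i(\mathbf a)=0\ \text{ otherwise.}$$

The empty list is available, through $\rho=\delta\cdot1$.

A *formula* is a first-order formula over the graph and the available relations, in which we also allow comparisons $\#\mathbf z\,\varphi>\#\mathbf z'\,\psi$ between numbers of satisfying tuples. Its truth value is a term in the 0/1 indicators of the relations. Negation is $1-t$, disjunction and existential quantification are maxima, and a comparison is

$$\min\Big(1,\max\Big(0,\sum_{\mathbf z}\varphi-\sum_{\mathbf z'}\psi\Big)\Big).$$

Let t be a term in these indicators, and let $\tau$ be a term whose vertex variables are not bound in t. Define $t[\tau]$ by replacing the constant 1 with $\tau$ and each indicator $R_i(\mathbf a)$ with $\min(y_i(\mathbf a),\tau)$. Homogeneity gives

$$t[\tau]=\tau\cdot t\qquad\text{whenever }0\le\tau\le\rho.\tag{5}$$

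**Lemma 3.** *Let $\varphi(X,\mathbf a)$ be a formula with an additional relation symbol X. Put $X_0=\emptyset$ and $X_{j+1}=X_j\cup\{\mathbf a:\varphi(X_j,\mathbf a)\}$. Then the limit of this induction can be added to the available relations.*

**Proof** Let T be least with $X_{T+1}=X_T$. Add a family y, and extend the notation $[\tau]$ by replacing $X(\mathbf c)$ with

$$r_\tau(\mathbf c)=\min\big(\tau,\max(0,2y(\mathbf c)-\tau)\big).$$

Write $\max_\tau F(\tau)$ for the term $\max(F(\rho),\max_{\mathbf b}F(y(\mathbf b)))$. The new equations are

$$y(\mathbf a)=\delta\max_\tau\ \varphi(X,\mathbf a)[\tau],\qquad \rho'=\delta\max_\tau\ \big(\forall\mathbf a\,(\varphi(X,\mathbf a)\to X(\mathbf a))\big)[\tau].$$

Set $y(\mathbf a)=\rho\delta^j$ on $X_j\setminus X_{j-1}$, and $y(\mathbf a)=0$ outside $X_T$. The nonzero values of $\tau$ are then exactly $\rho\delta^j$ for $0\le j\le T$. The value $\tau=0$ contributes 0 to both maxima.

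Let $\tau=\rho\delta^j$. If $\mathbf c\in X_j$, then $y(\mathbf c)\ge\tau$. Otherwise $y(\mathbf c)\le\delta\tau\le\tau/2$. Thus $r_\tau$ is $\tau$ times the indicator of $X_j$. As in (5), each formula evaluates to $\tau$ times its truth value at $X_j$.

The first maximum is therefore $\rho\delta^j$ for the least $j\le T$ with $\varphi(X_j,\mathbf a)$, and it is 0 if there is no such j. This verifies the first equation. The second gives $\rho'=\rho\delta^{T+1}$. This is positive, and at most $\rho$ and every nonzero $y(\mathbf a)$. So $\rho'$ serves as the designated variable for the longer list. □

In particular, every relation defined by a formula can be made available. The next step is the usual ordering of WL colors by an induction (cf. [12]).

**Lemma 4.** *The canonical order of the k-WL classes, viewed as a relation on $V^k$, can be made available.*

**Proof** Write $\mathbf u\prec\mathbf v$ if the type of $\mathbf u$ precedes that of $\mathbf v$, or if $X(\mathbf u,\mathbf v)$ holds. Write $\sim$ for incomparability. For $\bar{\mathbf w}=(\mathbf w_1,\dots,\mathbf w_k)\in(V^k)^k$, put

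$$N(\mathbf u,\bar{\mathbf w})=\#\{g:\mathbf u[i\leftarrow g]\sim\mathbf w_i\text{ for all }i\}.$$

Let $\varphi(X,\mathbf u,\mathbf v)$ say that $\mathbf u\sim\mathbf v$, and that some $\bar{\mathbf w}$ satisfies $N(\mathbf u,\bar{\mathbf w})<N(\mathbf v,\bar{\mathbf w})$ while the two counts agree at every $\bar{\mathbf w}'$ that is lexicographically smaller under $\prec$.

By induction on j, the relation $\prec$ at stage $X_j$ is the canonical order of the classes after j rounds of refinement. Apply Lemma 3. □

Order the c-tuples of classes lexicographically, and identify them with the *positions* $0,\dots,L-1$, where $L=P^c$. Every $\mathbf r\in V^{ck}$ then has a position $|\mathbf r|$. The relations first, last and succ on positions are given by formulas.

**Lemma 5.** *Let numbers $z_j(\mathbf a)\in[0,1]$, for $-1\le j<L$, satisfy*

$$z_{-1}(\mathbf a)=t_0(\mathbf a),\qquad z_{|\mathbf r|}(\mathbf a)=t(z_{|\mathbf r|-1}(\mathbf a);\mathbf a,\mathbf r)\quad\text{for all }\mathbf r.$$

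*Here $t_0$ and t are terms in the available relations, and t has one further real argument. Then the system can be extended by a family*

$$Z(\mathbf a,\mathbf r)=\rho\,\delta^{|\mathbf r|+1}z_{|\mathbf r|}(\mathbf a).$$

*If another such term $t'(z_{|\mathbf r|-1}(\mathbf a);\mathbf a)$ takes only the values 0 and 1, then the relation on $(\mathbf a,\mathbf r)$ that it defines can be made available.*

**Proof** Add families $\tau(\mathbf r)$ and $Z(\mathbf a,\mathbf r)$, and define the terms

$$\tau^-(\mathbf r)=\max\Big(\mathrm{first}(\mathbf r)[\rho],\ \max_{\mathbf r'}\min\big(\tau(\mathbf r'),\mathrm{succ}(\mathbf r',\mathbf r)[\rho]\big)\Big),$$

$$Z^-(\mathbf a,\mathbf r)=\max\Big(\min\big(t_0(\mathbf a)[\rho],\mathrm{first}(\mathbf r)[\rho]\big),\ \max_{\mathbf r'}\min\big(Z(\mathbf a,\mathbf r'),\mathrm{succ}(\mathbf r',\mathbf r)[\rho]\big)\Big).$$

The equations are $\tau=\delta\tau^-$ and $Z=\delta\cdot t[\tau^-]$, with $Z^-$ as the real argument.

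Insert $\tau(\mathbf r)=\rho\delta^{|\mathbf r|+1}$ and the claimed values of Z. All of them lie in $[0,\rho]$. Hence the minima select the previous position, or the initial value at position 0. This gives $\tau^-=\rho\delta^{|\mathbf r|}$ and $Z^-=\tau^-z_{|\mathbf r|-1}$, and both equations follow by homogeneity.

For the last claim, add $y'=\delta\cdot t'[\tau^-]$, again with real argument $Z^-$. Take $\rho'=\delta\min_{\mathbf r}\tau(\mathbf r)=\rho\delta^{L+1}$ as the designated variable. □

We now assemble the system in three steps.

*Reading the rounded quotient.* After Lemma 4, the types, substitutions and size comparisons are given by formulas. The size of the class of a tuple is a term, as is $w_0=1$. Let $\beta=w_j$ and $\alpha=\min(w_i,w_j)$, so that $1\le\alpha\le\beta\le n^k$. Apply Lemma 5 with

$$t_0=\alpha/n^k,\qquad t'(z)=\min\big(1,\max(0,2n^kz-\beta+1)\big),\qquad t(z)=2z-\min\big(\beta/n^k,\,t'(z)\big).$$

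This is long division. By induction, $n^kz$ is always an integer remainder in $[0,\beta]$, and $t'(z)$ indicates whether twice that remainder is at least $\beta$. When $\alpha<\beta$, the successive values of $t'$ are the first L binary digits of $\alpha/\beta$. All of $D_k^c(G)$ is now available, as a relational structure on the ordered set of classes.

*Running h.* Write the output of h as $(p^+-p^-)/q$, with integers $p^\pm\ge0$ and $q\ge1$. Since $P\ge2$, all three are less than $2^{L'}$, where $L'=P^{c'}$ for a constant $c'$. Their binary digits, indexed by $c'$-tuples of classes, are polynomial-time queries on an ordered structure.

By the Immerman-Vardi theorem [19, 20], each such query is first-order definable from the limit of an induction as in Lemma 3, with a first-order step formula. Replace class variables by k-tuples of vertex variables and equality by $\sim$. Lemma 3 then makes the digits available.

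*Writing the output.* For a number with digits $b_0,\dots,b_{L'-1}$, least significant first, put $z_{-1}=0$ and $z_j=(z_{j-1}+b_j)/2$. Then $z_{L'-1}$ is the number divided by $2^{L'}$.

Apply Lemma 5, with $c'$ in place of c, to $p^+$, $p^-$ and q, using the same $\rho$ each time. The three terms $\max_{\mathbf r}\min(Z(\mathbf r),\mathrm{last}(\mathbf r)[\rho])$ have values $\sigma p^+$, $\sigma p^-$ and $\sigma q$, where $\sigma=\rho(\delta/2)^{L'}>0$. Use these terms to add the equations

$$\mathrm{unit}=\delta\cdot\sigma q,\qquad \mathrm{out}=\delta\cdot(\sigma p^+-\sigma p^-).$$

For the factor $|E|$, multiply the term defining out by $\frac12[uv\in E]$ and sum over u and v. Lemma 2 completes the proof. □

### (C) Proof of Theorem 1

*(B) implies (A).* Let f be computed from $D_k$. By (W2), (2) and $P\ge2$, there is a constant c with $P^c\ge2k\log n+2$ throughout $\mathcal G$.

The reciprocals of distinct integers in $[1,n^k]$ differ by at least $n^{-2k}$. The recorded comparisons and digits of $w_0/w_i$ therefore determine $w_i$, which can be found by binary search. So $D_k(G)$ is computable from $D_k^c(G)$ in polynomial time. Proposition 1 gives a template pinning f on $\mathcal G$. Maximize the designated variable and apply Lemma 1.

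*(A) implies (B).* This is the lifting theorem of [1] (see also [21]). We check that the lifted LP can be written down from $D_K$.

Consider a pair $(\mathbf u,\mathbf v)$ with at most K distinct entries. Let $\mathbf w\in V^K$ list these entries in order of first occurrence, padded by repeating the last one. Then $\mathbf u=\mathbf w\circ s$ and $\mathbf v=\mathbf w\circ s'$ for unique maps $s,s'$ into the unpadded positions. The triples $(\mathbf w,s,s')$ that arise form a disjoint union of sets $W_l\times\{(s,s')\}$. Which sets occur, and the value of $A_{\mathbf{uv}}$ on each, is determined by s, s′ and the type of $W_l$.

By (W1), every submatrix $A[W_i,W_j]$ has constant row sums and constant column sums. Averaging x over the classes therefore preserves feasibility and the objective. The total $S_{ij}$ of this submatrix is a sum of numbers $|W_l|\cdot A_{\mathbf{uv}}$, which can be computed from $D_K$.

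Thus the value of the LP is the maximum of $\sum_j|W_j|c_jx_j$, subject to $\sum_jS_{ij}x_j\le|W_i|b_i$ for every i and every block. This LP has size polynomial in that of $D_K$, so it can be solved in polynomial time. □

### (D) Proof of Theorem 2

Fix $\ell$. We may discard the values $m<K$, at the cost of increasing C.

The LP is invariant under permutations of the clique, so we may restrict it to solutions that are constant on the resulting orbits of $V^K$. There are at most $(\ell+K)^K$ orbits, and they have the same description for all $m\ge K$. Each coefficient of the restricted LP is a linear combination of numbers of ways to choose at most K new clique vertices. It is therefore a polynomial in m of degree at most K.

Split the free variables and add slack variables. We obtain

$$\max\{c(m)\cdot x: A(m)x=b,\ x\ge0\},$$

where $A(m)$ has full row rank and $R=O(\ell^K)$ columns. If the value is finite, some basis is both primal and dual feasible.

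Put $D=K(R+1)$. By Cramer's rule, whether a given set of columns is such a basis depends only on the signs of at most $R+1$ polynomials in m of degree at most D. These are its determinant and the numerators of its basic variables and reduced costs. The value at that basis is $p(m)/q(m)$, where q is the determinant and both p and q have degree at most D.

There are at most $2^R$ sets of columns. The sign polynomials that are not identically zero thus have at most $2^R(R+1)D$ real roots in total. Consider any run of

$$\big(2^R(R+1)D+1\big)(2D+6)=2^{O(\ell^K)}$$

consecutive integers. It contains $2D+6$ consecutive integers that span an interval without a root.

Suppose the LP is exact at all of these. Then a single basis is optimal throughout. The polynomial

$$p(m)-q(m)\,(m^2/4+\ell-1)$$

has degree at most $D+2$ and vanishes at the $D+3$ even integers among them. So it is zero. At the odd integers among them the LP then exceeds $\mathrm{mc}(G_{m,\ell})$ by $1/4$, a contradiction. This proves the first claim.

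For the second, let $\mathcal G$ consist of the graphs $G_{m,\ell}$ with $P_2\ge\lambda(n)$. Max-Cut is in lifted polynomial time on $\mathcal G$. Given a K-local LP and any $\ell$, choose m with $2^{C\ell^K}\le m<2^{C\ell^K+1}$ at which the LP errs. Then $\log n=\Theta(\ell^K)$, and $P_2\ge\ell$ by (W3). For large $\ell$ we have $\ell\ge\lambda(n)$, so this graph belongs to $\mathcal G$. □

### (E) Proof of Theorem 3

We show that $\mathrm{sdp}(G)/|E|$ can be approximated from $D_3^c(G)$ in polynomial time. If E is empty, any estimate will do, since it is multiplied by $|E|$. Otherwise we ignore isolated vertices. Fix a rational $\eta$ with $0<\eta\le\min(1,\varepsilon/7)$.

*The dual.* Let A be the adjacency matrix and $d_u$ the degree of u. Put $M_{uv}=A_{uv}/\sqrt{d_ud_v}$ and $\pi_u=d_u/(2|E|)$. Then $\|M\|\le1$ and $\sum_u\pi_u=1$. SDP duality gives

$$\mathrm{sdp}(G)=\tfrac12|E|(1+s),\qquad s=\min\{\pi\cdot y: M+\mathrm{Diag}(y)\succeq0\}.\tag{6}$$

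Every feasible y is nonnegative, because M has zero diagonal.

*Reduction to classes.* Partition the pairs of non-isolated vertices into classes $R_i$ according to the 3-WL color of $(u,v,v)$. By (W1), their indicator matrices $A_i$ span an algebra $\mathcal A$. It is closed under transposition and contains I and M. The first vertices of the pairs in $R_i$ lie in one vertex class $C(i)$, on which the degree is constant.

Orthogonal projection onto $\mathcal A$ preserves positive semidefiniteness. Indeed, let $Z'$ be the projection of $Z\succeq0$, and let $\Pi\in\mathcal A$ be the projector onto the negative eigenspaces of $Z'$. Then $\langle Z',\Pi\rangle=\langle Z,\Pi\rangle\ge0$, which forces $\Pi=0$. Hence (6) has an optimum that is constant on vertex classes. From now on we index y by vertex classes and put $\pi_C=\sum_{u\in C}\pi_u$.

We use the regular representation of $\mathcal A$, as in [22]. Left multiplication by a symmetric $Z\in\mathcal A$ is self-adjoint on $\mathcal A$. It has the same minimal polynomial as Z, since $I\in\mathcal A$, and hence the same least eigenvalue. In the orthonormal basis $A_i/\sqrt{|R_i|}$, multiplication by $\mathrm{Diag}(y)$ has matrix $\mathrm{Diag}(y_{C(i)})$. Multiplication by M has matrix

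$$\Lambda_{ij}=\sqrt{\frac{t_{ij}}{t_i}\cdot\frac{t_{ji}}{t_j}},$$

where

$$t_{ij}=t_{ji}=\#\{(u,w,v): uw\in E,\ (u,v)\in R_i,\ (w,v)\in R_j\},\qquad t_i=\sum_jt_{ij}=d_{C(i)}|R_i|.$$

*Bounding the variables.* Take an optimal y that is constant on classes, and let S be the set of vertices where $y>1+1/\eta$. Define $y'=1+1/\eta$ on S and $y'=y+\eta$ elsewhere. Split any vector as $x=x_1+x_2$, with $x_2$ supported on S and $x_1$ outside S. Then

$$x^T(M+\mathrm{Diag}(y'))x\ \ge\ \eta\|x_1\|^2-2\|x_1\|\|x_2\|+\eta^{-1}\|x_2\|^2\ \ge\ 0 .$$

So $y'$ is feasible. It has objective at most $s+\eta$, and its entries lie in $[0,B]$ with $B=2+1/\eta$.

Consider the convex function

$$\Phi(y)=\pi\cdot y-\lambda_{\min}\big(\Lambda+\mathrm{Diag}(y_{C(i)})\big).$$

Subtracting this least eigenvalue from every entry of y gives a feasible point of (6) with objective $\Phi(y)$. Thus $\Phi\ge s$ everywhere. Also $\Phi(y')\le s+\eta$. The minimum of $\Phi$ over the box $0\le y\le B$ therefore lies in $[s,s+\eta]$.

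*Rounding.* Each $\pi_C$ and each $t_{ij}/t_i$ has the form $\sum_{l\in I}w_l/\sum_{l\in J}w_l$. Here $I\subseteq J$ are sets of 3-WL classes that can be identified from types and substitutions.

Divide both sums by the largest $w_l$ with $l\in J$. The rounded quotient then gives each sum to within $P2^{-P^c}$, and the denominator is at least 1. So it gives the ratio to within $2P2^{-P^c}$, and each entry of $\Lambda$ to within $2(P2^{-P^c})^{1/2}$.

Both $\Lambda$ and $\pi$ have dimension at most P, and $P\ge2$. For a constant $c=c(\eta)$, we can therefore compute a rational symmetric $\tilde\Lambda$ and a rational $\tilde\pi$ with

$$\|\tilde\Lambda-\Lambda\|\le\eta,\qquad\|\tilde\pi-\pi\|_1\le\eta/B .$$

The resulting convex function $\tilde\Phi$ differs from $\Phi$ by at most $2\eta$ on the box. The ellipsoid method [23] finds its minimum there to within $\eta$ in polynomial time. This yields a rational $\tilde s$ with $s-3\eta\le\tilde s\le s+4\eta$.

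Put $h=(1+\tilde s+3\eta)/2$ and $U=|E|h$. By (6) and $s\ge0$,

$$\mathrm{sdp}(G)\le U\le(1+7\eta)\,\mathrm{sdp}(G)\le(1+\varepsilon)\,\mathrm{sdp}(G).$$

*The relaxation.* By Proposition 1, some template pins U. Join it with (1), and add edge variables $\xi_{uv}=\mu_u+\mu_v-2\mu_{uv}$. Maximize $\sum_{uv\in E}\xi_{uv}$ subject to the further constraint $\sum_{uv\in E}\xi_{uv}\le U$.

Every cut remains feasible, because $\mathrm{mc}(G)\le U$, and the optimal value is at most U. Lemma 1 turns this template into a rational local LP. □
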